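# A Short Proof of the Accuracy Guarantee for Distributed Privacy-Preserving Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ge, Wang, Wang and Liu bound the error of their distributed privacy-preserving sparse PCA algorithm (DPS-PCA) by a statistical term, a privacy term and a geometrically decaying term. This paper proves that bound by one recursion for the tangents of the canonical angles, using only textbook concentration inequalities. The proof covers the unmodified algorithm in any dimension. It also gives a faster rate of convergence and removes a factor $\sqrt k$ from the statistical error. One of our hypotheses ties the noise level to the dimension, and we show that the bound is false if this hypothesis is dropped.

## 1 Introduction

Sparse principal component analysis (PCA) estimates the leading $k$-dimensional eigenspace of a covariance matrix $\Sigma\in\mathbb R^{d\times d}$ from $n$ samples, when that eigenspace involves only $s^*\ll d$ coordinates. Ge et al. [2] consider samples split among providers who release only noisy messages. Their algorithm is a noisy orthogonal iteration that keeps $\widehat s$ rows in each round. Their main result, [2, Theorem 4.3], bounds the distance from every iterate to the true eigenspace.

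Our goal is a direct proof of this bound. We write the current subspace as the span of $U+F$, where $U$ holds the true eigenvectors and $F$ is orthogonal to $U$. Multiplication by $\Sigma$ shrinks $F$ relative to $U$. Thresholding costs little, because every discarded row is shorter than each of the many rows retained outside the true support, and those rows consist of error alone.

**Related works.** The closest line of work concerns truncated power iterations. Yuan and Zhang [11] treat $k=1$ by comparing each iterate with the leading eigenvector of a principal submatrix of the sample covariance. Wang, Lu and Liu [10] extend the method to subspaces, and [2] builds on their technique. The failure probability in [2] contains that of Vu and Lei [9, Theorem 3.4], whose proof uses a variational $\sin\Theta$ theorem and empirical process theory. Our proof needs neither tool, and it introduces no sample eigenspace.

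A second line analyzes different algorithms, including columnwise truncation [7], thresholded gradient descent [1] and private support estimation [6]. We know of no other proof of the theorem of [2].

Several ingredients below are borrowed. The tangent is the classical potential for orthogonal iteration [3], and Hardt and Price [4] use it in the presence of noise. The comparison of discarded and retained coordinates comes from [11], and the row-by-row bound on the cross covariance from [9]. Lemma A.3 uses Gaussian linearization as in [5] and the decoupling argument of [8, §5.5.1] and [12].

**Our Contributions.**

(i) We derive the bound of [2, Theorem 4.3], with its explicit constants, from one deterministic lemma and elementary concentration.

(ii) The same proof improves the rate $\rho^{1/4}$ to $\gamma<\rho$, allows a starting error of constant size, and removes a factor $\sqrt k$.

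(iii) We show that selecting rows after adding noise has a cost growing as $\sqrt{\log d}$, which the hypotheses must account for.

The hypotheses of the original theorem are in Assumption B.1 of the appendix of [2]. That appendix was not available to us, so we state our hypotheses in full and do not claim that they match it constant for constant. In particular, Assumption 4.1 contains a small absolute constant that we do not compute, and condition (4.3) does not appear in the main text of [2]. The privacy guarantee [2, Theorem 4.1] is a separate result that we do not revisit.

## 2 Sparse PCA with Distributed Data

There are $N$ providers holding $n$ samples in total. We use the model of [2], except that boundedness is not needed.

**Assumption 2.1.** The samples $x_1,\dots,x_n$ are independent copies of $X=\Sigma^{1/2}Z$, and the following hold.

1. $Z$ has mean zero, identity covariance and variance proxy at most one: $\mathbb E e^{\langle v,Z\rangle}\le e^{\|v\|^2/2}$ for all $v$.
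2. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ of $\Sigma$ satisfy $\Delta:=\lambda_k-\lambda_{k+1}>0$.
3. The matrix $U\in\mathbb R^{d\times k}$ of leading eigenvectors has row support $S$, with $k<|S|=s^*<d$.

Put
$$\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k),\quad P=\mathrm I_d-UU^\top,\quad \widehat\Sigma=\frac1n\sum_i x_ix_i^\top,\quad E=\widehat\Sigma-\Sigma .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_\Sigma^2=u^\top\Sigma u$. The matrix $A_J$ is $A$ with its rows outside $J$ set to zero. Note that $(PA)_J=PA_J$ whenever $J\supseteq S$. The letter $C$ denotes absolute constants.

## 3 The Distributed Privacy-Preserving Algorithm

Let $\sigma=\sigma(\epsilon,\delta)$ be the noise level in [2, Algorithm 1], and put $\nu=N\sigma/n$. After the server averages the providers' messages, that algorithm reads as follows.

**Algorithm 1** (DPS-PCA [2]). Start from an orthonormal $Q^{(0)}\in\mathbb R^{d\times k}$. Keep its $\widehat s$ longest rows and orthonormalize, obtaining $Q^{(1)}$. For $t=1,\dots,T$:

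1. Form $K^{(t)}=\widehat\Sigma Q^{(t)}+\nu G^{(t)}$, where $G^{(t)}$ is a fresh standard Gaussian $d\times k$ matrix.
2. Orthonormalize $K^{(t)}$, obtaining $V^{(t)}$.
3. Keep the $\widehat s$ longest rows of $V^{(t)}$ and orthonormalize, obtaining $Q^{(t+1)}$.

Orthonormalization is by thin QR, and ties are broken arbitrarily. The matrix $Q^{(0)}$ may depend on the data.

## 4 Analysis of the Estimation Error

Fix $\tau>0$. The sampling noise is measured by $\phi$ and $\psi$, and the privacy noise by $h$:
$$\phi=\lambda_1\sqrt{\frac{\widehat s\log d}{n}},\qquad \psi=\sqrt{\frac{\lambda_1\lambda_{k+1}\,\widehat s\,(k+\log d)}{n}},\qquad h=\nu\Big(\sqrt{2k\widehat s}+\sqrt{\tau^2+2\widehat s\log d}\Big).$$

**Assumption 4.1.** The thresholding parameter $\widehat s\le d$ and the sample size are large enough that
$$\max\big\{\lambda_k\sqrt{s^*/\widehat s},\ \phi,\ \psi\big\}\le c_0\Delta,$$
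where $c_0>0$ is a sufficiently small absolute constant.

**Definition 4.2.** Let $L\in\mathbb R^{d\times k}$ have rank $k$, and let $\Theta$ hold the canonical angles between its span and that of $U$. Set
$$\mathcal D(L)=\|\sin\Theta\|_{\mathrm F},\qquad f(L)=\|\tan\Theta\|_{\mathrm F}=\|PL(U^\top L)^{-1}\|_{\mathrm F},$$
with $f(L)=\infty$ if $U^\top L$ is singular.

The quantity $\mathcal D(Q^{(t)})$ is the error $\|Q^{(t)\top}Q^{*\perp}\|_{\mathrm F}$ of [2]. We have $\mathcal D\le\min\{f,\sqrt k\}$, and $f\le\mathcal D/\sqrt{1-\mathcal D^2}$ when $\mathcal D<1$. As in [2], let
$$\gamma=\frac{3\lambda_{k+1}+\lambda_k}{3\lambda_k+\lambda_{k+1}}\in[1/3,1).$$

**Theorem 4.3** (Tangent bound). Let Assumptions 2.1 and 4.1 hold, with $h\le\Delta/3$ and $f(Q^{(1)})\le3/4$. With probability at least $1-2Te^{-\tau^2/2}-1/d$,
$$f(Q^{(t)})\le\gamma^{t-1}f(Q^{(1)})+\frac{3h+C\psi}{\Delta},\qquad t=1,\dots,T+1.\tag{4.1}$$

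*Proof.* See Appendix §A.3. □

For the theorem of [2], take $0<\alpha<1-\gamma$ and put
$$\rho=\frac{\gamma}{1-\alpha}<1,\qquad r=\min\Big\{\frac{\rho^{1/2}\sqrt{1-\rho^{1/2}}}{2},\ \frac14\Big\}.$$
We impose the signal-to-noise condition of [2],
$$\frac{2k(\sqrt{\widehat s}+\sqrt k+\tau)}{\alpha}\le\frac{n\lambda_k}{N\sigma},\tag{4.2}$$
together with
$$\nu\sqrt{2\widehat s\log d}\le\nu\tau+\psi.\tag{4.3}$$
Condition (4.3) holds if the sample size satisfies $n\lambda_1\lambda_{k+1}\ge2N^2\sigma^2$. It also holds for every $n$ if $\tau^2\ge2\widehat s\log d$.

**Theorem 4.4** (The bound of [2, Theorem 4.3]). Let Assumptions 2.1 and 4.1 and conditions (4.2)–(4.3) hold. Suppose that $\mathcal D(Q^{(1)})\le r$ and that $\widehat s\le C_2ks^*/(1-\rho)^2$ for some constant $C_2$. With probability at least $1-2Te^{-\tau^2/2}-1/d$,
$$\mathcal D(Q^{(t)})\le\xi_{\rm stat}+\xi_{\rm priv}+\xi_{\rm opt}(t),\qquad t=1,\dots,T+1,$$
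where, with $C_1=C\sqrt{C_2}$,
$$\xi_{\rm stat}=\frac{C_1\sqrt k}{1-\rho^{1/4}}\,\frac{\sqrt{\lambda_1\lambda_{k+1}}}{\lambda_k-\lambda_{k+1}}\sqrt{\frac{s^*(k+\log d)}{n}},$$
$$\xi_{\rm priv}=\frac{1}{\sqrt3(1-\rho^{1/4})}\Big(1+2\sqrt{\frac{ks^*}{\widehat s}}\Big)\frac{\alpha}{1-\alpha},\qquad \xi_{\rm opt}(t)=\rho^{(t-1)/4}\,r.$$

*Proof.* See Appendix §A.4. □

We add four comments.

- **Success probability.** The further terms $4/(n-1)+6\log n/n+1/n$ in the failure probability of [2] are not needed.
- **Choice of $\widehat s$.** Since $1-\rho\le\Delta/\lambda_k$, taking $\widehat s$ to be a large constant times $ks^*/(1-\rho)^2$ meets both requirements on $\widehat s/s^*$. So does the smaller choice $\widehat s\asymp s^*\lambda_k^2/\Delta^2$. With the latter, (4.1) gives $\xi_{\rm stat}$ without the leading $\sqrt k$, a factor that [10] attributes to its method of proof.
- **Rate of convergence.** The rate $\gamma$ in (4.1) does not depend on the privacy level.
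- **Initialization.** The condition $\mathcal D(Q^{(1)})\le r$ is the case $t=1$ of the conclusion without its noise terms. It follows from $\mathcal D(Q^{(0)})\le\gamma^{1/2}r$. If only $\mathcal D(Q^{(0)})\le r$ is assumed, the conclusion still holds for all $t\ge2$. Both claims are checked in §A.4.

## 5 The Cost of Selecting Rows

The retained rows depend on the noise, so they tend to be rows on which the noise is large.

**Proposition 5.1.** Theorem 4.4 is false if (4.3) is omitted, even for $k=1$ and samples of norm one.

*Proof.* Let $u=(e_1+e_2)/\sqrt2$, $\Sigma=uu^\top$ and $Q^{(0)}=u$. Let $Z$ have independent random signs as its coordinates in an orthonormal basis containing $u$. Then $X=\pm u$ and $\widehat\Sigma=\Sigma$.

Fix $\alpha=1/100$, $\widehat s\ge2/c_0^2$, $T\ge2$, and $\tau$ with $2Te^{-\tau^2/2}\le1/2$. Fix $\nu>0$ by equality in (4.2). Let $n=d\to\infty$, choosing $\epsilon$ so that $N\sigma/n=\nu$. All hypotheses except (4.3) hold for large $d$. Here $\gamma=1/3$, $\xi_{\rm stat}=0$, $\xi_{\rm priv}<0.1$ and $\xi_{\rm opt}\le1/4$.

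Outside $S$, the vector $K^{(1)}$ equals $\nu G^{(1)}$. Its $\widehat s-2$ largest entries there are retained, and with probability tending to one they all exceed $\nu\sqrt{\log d}$ in absolute value. Also $\|K^{(1)}_S\|\le1+\nu\|G_S^{(1)}\|$. On that event,
$$f(Q^{(2)})\ge\frac{\nu\sqrt{(\widehat s-2)\log d}}{1+\nu\|G^{(1)}_S\|}.$$
Thus $\mathcal D(Q^{(2)})\to1$ in probability, while the asserted bound is below $0.35$. □

The numerator has the same order as the term $\nu\sqrt{\widehat s\log d}$ in $h$. Theorem 4.3 includes this term and does not require (4.3).

## 6 Conclusion

The accuracy of DPS-PCA follows from comparing each iterate directly with the population eigenspace. This yields the bound of Ge et al. under explicit hypotheses, improves its rate and its dependence on $k$, and shows how the dimension enters the privacy error.

## A Proofs of Theorems 4.3 and 4.4

Replacing $(X,\nu)$ by $(X/\sqrt{\lambda_k},\nu/\lambda_k)$ leaves the iterates unchanged, so we assume $\lambda_k=1$. Then $\lambda_{k+1}=1-\Delta$, and Assumption 4.1 gives $\widehat s\ge s^*/c_0^2$ and $n\ge\widehat s\log d/c_0^2$. The constants $C$ do not depend on $c_0$, which is chosen last.

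### A.1 Thresholding

**Lemma A.1.** Let $L\in\mathbb R^{d\times k}$ with $M=U^\top L$ invertible. Let $I$ index the $\widehat s$ longest rows of an orthonormal basis $V$ of its span. Put
$$J=I\cup S,\qquad w=\|(PL)_J\|_{\mathrm F},\qquad \kappa=\frac{\|LM^{-1}\|}{\sigma_{\min}(L)},\qquad \eta=\kappa\sqrt{s^*/\widehat s}.$$
If $\eta w<1$, then $V_I$ has rank $k$ and
$$f(V_I)\le\frac{(\|M^{-1}\|+\eta)\,w}{1-\eta w}.$$

*Proof.* No row of $V$ in $S\setminus I$ is longer than a row in $I\setminus S$, and $|S\setminus I|/|I\setminus S|\le s^*/\widehat s$. Hence $\|V_{S\setminus I}\|_{\mathrm F}\le\sqrt{s^*/\widehat s}\,\|V_{I\setminus S}\|_{\mathrm F}$.

Write $L=VR$ and $H=L_{S\setminus I}M^{-1}$. Since $L$ and $PL$ agree outside $S$,
$$\|H\|_{\mathrm F}\le\|V_{S\setminus I}\|_{\mathrm F}\|RM^{-1}\|\le\sqrt{s^*/\widehat s}\,\|L_{I\setminus S}\|_{\mathrm F}\|R^{-1}\|\,\|RM^{-1}\|\le\eta w.$$
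The matrix $V_I$ has the same span as
$$L_IM^{-1}=U+(PL)_JM^{-1}-H.$$
Applying $U^\top$ gives $\mathrm I_k-U^\top H$, whose least singular value is at least $1-\eta w$. Applying $P$ gives a matrix of Frobenius norm at most $\|M^{-1}\|w+\eta w$. □

### A.2 Concentration

We use three standard facts from [8].

**(F1)** (Theorem 5.39 and Remark 5.40, in coordinates orthonormal for $\|\cdot\|_\Sigma$.) Let $z_1,\dots,z_n$ be i.i.d. with $\Pr(|u^\top z_1|>a\|u\|_\Sigma)\le2e^{-a^2/2}$ for all $u$ and all $a>0$. Fix a subspace of dimension at most $p$, and $\ell>0$ with $p+\ell\le n$. With probability at least $1-2e^{-\ell}$, all $u,v$ in the subspace satisfy
$$\Big|u^\top\Big(\frac1n\sum_iz_iz_i^\top-\mathbb Ez_1z_1^\top\Big)v\Big|\le C\sqrt{\frac{p+\ell}{n}}\,\|u\|_\Sigma\|v\|_\Sigma.$$

**(F2)** (Theorem 5.32 and Proposition 5.34.) Let $G$ be a standard Gaussian $p\times q$ matrix with $p\ge q$, and let $a>0$. Each of the following fails with probability at most $e^{-a^2/2}$:
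$$\|G\|_{\mathrm F}\le\sqrt{pq}+a,\qquad\|G\|\le\sqrt p+\sqrt q+a,\qquad\sigma_{\min}(G)\ge\sqrt p-\sqrt q-a.$$

**(F3)** (Lemmas 5.2 and 5.4.) There is a set of at most $9^n$ unit vectors $b\in\mathbb R^n$ such that $\|O\|\le2\max_b|b^\top Ob|$ for every symmetric $n\times n$ matrix $O$.

Put $\tau'=\sqrt{\tau^2+2\widehat s\log d}$, so that $e^{-\tau'^2/2}=d^{-\widehat s}e^{-\tau^2/2}$.

**Lemma A.2.** The following hold except with probability $4d^{-3}+Te^{-\tau^2/2}$.

(a) If $u,v$ are supported on a common set of at most $3\widehat s$ coordinates, then
$$|u^\top Ev|\le C\sqrt{\widehat s\log d/n}\,\|u\|_\Sigma\|v\|_\Sigma\le C\phi\|u\|\|v\|.$$

(b) Every row of $PEU$ has norm at most $C\psi/\sqrt{\widehat s}$.

(c) $\nu\|G^{(t)}_{I\cup S}\|_{\mathrm F}\le h$ for all $t\le T$ and all sets $I$ of size $\widehat s$.

*Proof.* For (a), apply (F1) with $\ell=4\widehat s\log d$ to the at most $d^{3\widehat s}$ coordinate subspaces of dimension $\min\{3\widehat s,d\}$.

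For (b), apply (F1) with $\ell=4\log d$ to the $d$ subspaces $\mathrm{span}(U,e_j)$. Then use $\|Pe_j\|_\Sigma\le\sqrt{\lambda_{k+1}}$ and $\|Uv\|_\Sigma\le\sqrt{\lambda_1}\|v\|$.

For (c), apply (F2) with $a=\tau'$ to the at most $d^{\widehat s}$ sets $I\cup S$ in each round. □

The next lemma serves only to bound $\kappa$. It is needed because Step 2 of the algorithm normalizes using all $d$ rows. For $k=1$ it can be skipped, since then $\kappa=1/|M|$.

**Lemma A.3.** Let $m=\mathrm{tr}(P\Sigma)$ and $\mu=\sqrt{m/n}$. On the event of Lemma A.2, the following hold except with further probability $5d^{-3}+Te^{-\tau^2/2}$.

(d) $\nu\|G^{(t)}\|\le\nu\sqrt d+h$ and $\sigma_{\min}(K^{(t)})\ge\nu\sqrt d-h$ for all $t\le T$.

(e) Every $u$ with at most $3\widehat s$ nonzero entries satisfies
$$(\mu/3-64)\|u\|_\Sigma\le\|P\widehat\Sigma u\|\le C(1+\mu)\|u\|_\Sigma.$$

*Proof.* For (d), condition on everything before round $t$. Project $K^{(t)}$ onto a $(d-k)$-dimensional subspace orthogonal to the columns of $\widehat\Sigma Q^{(t)}$. The result is $\nu$ times a standard Gaussian matrix. Both bounds now follow from (F2) with $a=\tau'$, since $\nu(2\sqrt k+\tau')\le h$. They fail with total probability at most $2Td^{-\widehat s}e^{-\tau^2/2}$.

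For (e), we may assume $\|u\|_\Sigma=1$. Put $y_i=Px_i$ and $a_i=u^\top x_i$, so that $\|a\|^2\le2n$ by (a). Let $O$ be the Gram matrix of the $y_i$ with its diagonal set to zero. Then
$$n^2\|P\widehat\Sigma u\|^2=\sum_ia_i^2\|y_i\|^2+a^\top Oa.\tag{A.1}$$
Let $y=\sum_ib_iy_i$ for a fixed $b$ with $\|b\|\le1$, and let $g$ be an independent standard Gaussian vector. Since $0\preceq P\Sigma\preceq\mathrm I_d$, for $0\le\theta<1/2$ we have
$$\mathbb Ee^{\theta\|y\|^2}=\mathbb Ee^{\sqrt{2\theta}\langle g,y\rangle}\le\mathbb Ee^{\theta g^\top P\Sigma g}=\prod_{j>k}(1-2\theta\lambda_j)^{-1/2}\le e^{\theta m/(1-2\theta)}.\tag{A.2}$$

*Off-diagonal part.* Fix a unit vector $b$ and write $y_B=\sum_{i\in B}b_iy_i$. Then $b^\top Ob$ is the average of $4\langle y_B,y_{B^c}\rangle$ over all $B\subseteq\{1,\dots,n\}$. For $\theta=\pm1/256$, Jensen's inequality, independence and (A.2) give
$$\mathbb Ee^{\theta b^\top Ob}\le\max_B\mathbb Ee^{8\theta^2\|y_B\|^2}\le e^{16\theta^2m}.$$
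Thus $\Pr(|b^\top Ob|>m/16+1024n)\le2e^{-4n}$. By (F3), $\|O\|\le m/8+2048n$ except with probability $2e^{-n}$.

*Upper bound.* Taking $\theta=1/4$ in (A.2) gives $\max_i\|y_i\|^2\le2m+8n$ except with probability $ne^{-2n}\le e^{-n}$. Insert this in (A.1).

*Lower bound.* The claim is trivial unless $m\ge n$. For $y=y_i$, the two ends of (A.2) agree to first order at $\theta=0$. Comparing second-order terms gives $\mathrm{Var}\|y_i\|^2\le4m$. So $\chi_i=\mathbf 1\{\|y_i\|^2\ge m/2\}$ vanishes with probability at most $16/m\le16/n$. By Cauchy–Schwarz, $\mathbb E\chi_ia_i^2\ge1-C/\sqrt n$.

Apply (F1) to the vectors $\chi_ix_i$, as in (a). Except with probability $2d^{-3}$, we get $\sum_i\chi_ia_i^2\ge3n/4$ for all the $u$ considered. Then (A.1) is at least
$$\tfrac38mn-2n\big(m/8+2048n\big)=n^2\big(\mu^2/8-64^2\big),$$
which gives the lower bound. Finally, $2d^{-3}+3e^{-n}\le5d^{-3}$. □

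### A.3 Proof of Theorem 4.3

Work on the event that (a)–(e) hold. It has the required probability because $9d^{-3}\le1/d$.

Suppose that $Q=Q^{(t)}$ has at most $\widehat s$ nonzero rows and that $f_t:=f(Q)\le3/4$, as is the case for $t=1$. We drop the superscript $t$. Put $A=U^\top Q$ and
$$Y=QA^{-1}=U+F,\qquad U^\top F=0,\qquad\|F\|_{\mathrm F}=f_t.$$
The singular values of $Y$, which are those of $A^{-1}$, lie in $[1,5/4]$. We apply Lemma A.1 to the following matrix, which has the same span as $K$:
$$L=KA^{-1}=\widehat\Sigma Y+\nu GA^{-1}=U\Lambda+\Sigma F+EY+\nu GA^{-1}.$$

**Step 1: bounds on $M$ and $w$.** We have
$$M=\Lambda+U^\top EY+\nu U^\top GA^{-1},\qquad PL=\Sigma F+PEF+PEU+\nu PGA^{-1}.$$
The sets $S$ and $I$ and the row support of $Q$ together contain at most $3\widehat s$ indices. So (a)–(c) give
$$\|M-\Lambda\|\le\tfrac54h+C\phi\le\tfrac12,\qquad w\le(1-\Delta+C\phi)f_t+C\psi+\tfrac54h\le2.\tag{A.3}$$

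**Step 2: $\kappa\le C$.** Let $v$ be a unit vector and put $\zeta=\nu\sqrt d$. By (A.3), (d) and $\Lambda\succeq\mathrm I_k$,
$$\|Mv\|\ge\tfrac12\|\Lambda v\|\ge\tfrac12,\qquad1\le\|Yv\|_\Sigma\le\sqrt2\,\|\Lambda v\|,\qquad\|\nu GA^{-1}v\|\le2\zeta+1.$$
We also have $\|Lv\|^2=\|Mv\|^2+\|PLv\|^2$ and $\|Lv\|\ge\sigma_{\min}(K)$. Using (d), and (e) with $u=Yv$, we obtain
$$\max\big\{\tfrac12,\ \zeta-1,\ \mu/3-2\zeta-65\big\}\le\|Lv\|\le C(1+\zeta+\mu)\|Mv\|.$$
The three lower bounds show in turn that $1$, $\zeta$ and $\mu$ are at most $C\sigma_{\min}(L)$. The upper bound says that $\|LM^{-1}\|\le C(1+\zeta+\mu)$. Hence $\kappa\le C$, and so $\eta\le Cc_0\Delta$.

**Step 3: the recursion.** By (A.3), $\|M^{-1}\|\le(1-\frac54h-C\phi)^{-1}$. Lemma A.1 shows that $V_I$ has rank $k$, so $Q^{(t+1)}$ is supported on $I$. Since $\eta,\phi\le Cc_0\Delta$, it also gives, for small $c_0$,
$$\big(1-\tfrac54h\big)f_{t+1}\le(1+Cc_0\Delta)\,w\le(1-0.99\Delta)f_t+1.26h+C\psi.\tag{A.4}$$
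As $h\le\Delta/3$ and $\psi\le c_0\Delta$, we have $2.2h+C\psi\le\frac34\cdot0.99\Delta$. Because $1.26+\frac{15}{16}<2.2$, the right side of (A.4) is therefore at most $\frac34(1-\frac54h)$. Thus $f_{t+1}\le3/4$, and the induction continues.

Using $\frac54hf_{t+1}\le\frac{15}{16}h$ in (A.4) gives
$$f_{t+1}\le(1-0.99\Delta)f_t+2.2h+C\psi.$$
Sum the geometric series and use $1-0.99\Delta\le(4-3\Delta)/(4-\Delta)=\gamma$. This proves (4.1). □

### A.4 Proof of Theorem 4.4

It remains to compare constants. Put $x=\Delta/4\le1/4$. By convexity, $(1-x)^5\le1-3x$ on $[0,1/4]$. So $\rho\ge\gamma=(1-3x)/(1-x)\ge(1-x)^4$, and therefore
$$\xi_{\rm priv}\ge\frac{4\alpha}{\sqrt3\,\Delta}.$$
If $\xi_{\rm priv}\ge\sqrt k$, there is nothing to prove. Otherwise $\alpha/\sqrt{2k}<0.31\Delta$, and (4.3) and (4.2) give
$$h\le\sqrt2\,\nu\big(\sqrt{k\widehat s}+\tau\big)+\psi\le\frac{\alpha}{\sqrt{2k}}+\psi\le\frac\Delta3.$$
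Since $1-r^2\ge\rho^{1/2}\ge\gamma^{1/2}$, we have $f\le\gamma^{-1/4}\mathcal D$ whenever $\mathcal D\le r$. In particular,
$$f(Q^{(1)})\le\gamma^{-1/2}r<3/4.\tag{A.5}$$
The case $t=1$ holds by hypothesis. For $t\ge2$, Theorem 4.3 gives
$$\mathcal D(Q^{(t)})\le\gamma^{t-3/2}\,r+\frac{3\alpha}{\sqrt2\,\Delta}+\frac{C\psi}{\Delta}.$$
The first term is at most $\xi_{\rm opt}(t)$, because $t-3/2\ge(t-1)/4$. The second is at most $\xi_{\rm priv}$, because $3/\sqrt2<4/\sqrt3$. The third is at most $\xi_{\rm stat}$, because $\sqrt{\widehat s}\le\sqrt{C_2ks^*}/(1-\rho^{1/4})$. □

*The claims about $Q^{(0)}$ in §4.* Suppose $\mathcal D(Q^{(0)})\le r$. Apply Lemma A.1 to $L=Q^{(0)}(U^\top Q^{(0)})^{-1}$, for which $M=\mathrm I_k$, $w\le f(Q^{(0)})\le3/4$ and $\kappa\le5/4$. Since $\gamma\le1-\Delta/2$,
$$f(Q^{(1)})\le(1+Cc_0\Delta)f(Q^{(0)})\le\gamma^{-1/4}f(Q^{(0)})\le\gamma^{-1/2}\mathcal D(Q^{(0)}).$$
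This gives (A.5), the only property of the initialization used for $t\ge2$. It also gives $\mathcal D(Q^{(1)})\le r$ when $\mathcal D(Q^{(0)})\le\gamma^{1/2}r$. □
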